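# `ASkewSGD` via the Nearest Box: An Elementary Proof of Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

`ASkewSGD` trains a quantized neural network by steering stochastic gradient steps towards a neighborhood of the quantization grid. The main theorem of Wong [1, Theorem 6] states that, for a coercive loss with Lipschitz gradient and Robbins-Monro stepsizes, the iterates approach the Karush-Kuhn-Tucker (KKT) set almost surely. The argument given there uses a limiting differential equation, LaSalle's invariance principle and the Kushner-Clark theorem. We prove the theorem directly from one descent inequality. The potential is the Moreau envelope of the loss over the feasible box nearest to the iterate, and the only probabilistic tools are conditional expectation and the fact that a nonnegative random variable of finite mean is almost surely finite.

## Contributions

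- We give a short, self-contained proof of [1, Theorem 6]. It uses no continuous-time limit, stochastic approximation theorem or martingale convergence theorem. It also needs no preliminary proof that the iterates are bounded or become feasible.
- The proof does not need coercivity or the upper bound on the tolerance $\varepsilon$. It avoids a gap in the argument of [1], and it applies to the original constraints of Leconte et al. [2] as well.

## 1 Background

Let $\ell:\mathbb R^d\to\mathbb R$ be a training loss, and let $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_d$ be a finite grid of admissible weights. `ASkewSGD` replaces the discrete minimization over $\mathcal Q$ by

$$\min_{\mathbf w\in C_\varepsilon}\ell(\mathbf w),$$

where $C_\varepsilon\supset\mathcal Q$ is a finite union of boxes. As in the convergence theorems of [1, 2], the tolerance $\varepsilon>0$ is fixed throughout.

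Three features separate the analysis from that of ordinary SGD. The set $C_\varepsilon$ is usually disconnected, the iterates may leave it, and the update depends nonlinearly on the gradient estimate, so unbiased gradients can produce biased steps.

**Goal.** Find one potential that handles all three features, and deduce convergence by summing its expected decrease.

## 2 Existing Works

### 2.1 Continuous-Time Arguments

Leconte et al. [2] derived `ASkewSGD` from the velocity-constrained method of Muehlebach and Jordan [3] and proved convergence for $d$-times continuously differentiable losses. They first establish asymptotic feasibility, and then combine Sard's theorem with a result of Davis et al. [4] on differential inclusions. Wong [1] changed the constraint function and stated convergence without the high-order differentiability. We know of no later proof of that statement.

### 2.2 Moreau Envelopes

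Davis and Drusvyatskiy [5] showed that the Moreau envelope is a potential for projected and proximal SGD. Davis et al. [6] extended this approach to proximally smooth constraint sets. We take from [5] both the envelope and the device of bounding its next value with the current proximal point. What we add is the restriction to the nearest box, together with Lemmas 2 and 3, which make the envelope work for skewed, clipped and infeasible steps.

### 2.3 Excursion Arguments

Bertsekas and Tsitsiklis [7] proved almost sure stationarity of unconstrained SGD by studying excursions away from the region of small gradients, and Orabona [8] gave a shorter proof. Li and Milzarek [9] combined an argument of this kind with the Moreau envelope to treat proximal SGD. Their work is the closest to ours in method. Its general theorem requires a Lipschitz stationarity measure, whereas ours jumps between boxes. Our last step is a variant of these arguments which bounds the expected length of the excursions directly.

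## 3 The `ASkewSGD` Algorithm

**Definition 1 (Constraints, as in [1, Definition 3]).** *For $\mathcal Q_i=\{q_i^{(1)}<\dots<q_i^{(K_i)}\}$, let $\psi_i=\varepsilon-\phi_i$, where*

$$\phi_i(t)=\begin{cases}q_i^{(1)}-t & t<q_i^{(1)},\\ (t-q_i^{(j-1)})(q_i^{(j)}-t) & q_i^{(j-1)}\le t<q_i^{(j)},\quad j=2,\dots,K_i,\\ t-q_i^{(K_i)} & t\ge q_i^{(K_i)}.\end{cases}$$

*Set $C_{\varepsilon,i}=\{t:\psi_i(t)\ge0\}$ and $C_\varepsilon=\prod_iC_{\varepsilon,i}$.*

Between consecutive levels at distance $\Delta$ with midpoint $m$, we have $\psi_i(t)=(t-m)^2+\varepsilon-\Delta^2/4$. If $\varepsilon<\Delta^2/4$, this is negative on an open interval centered at $m$, which we call a *gap*. Thus $C_{\varepsilon,i}$ is a finite union of disjoint intervals $[a,b]$ with $a<b$, its *components*. Each satisfies

$$\psi_i(a)=\psi_i(b)=0,\qquad \psi_i'(a)>0>\psi_i'(b).\tag{1}$$

On $(a,b)$ we have $\psi_i>0$, except at midpoints with $\varepsilon=\Delta^2/4$, where $\psi_i=\psi_i'=0$.

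Fix $\alpha,M_c>0$, and let $\operatorname{clip}(\cdot,M_c)$ be the projection onto $[-M_c,M_c]$. The update direction is

$$[\mathbf s(\mathbf g,\mathbf w)]_i=\begin{cases}-g_i&\text{if }\psi_i(w_i)>0\text{ or }-g_i\psi_i'(w_i)\ge-\alpha\psi_i(w_i)\ge0,\\ \operatorname{clip}\big(-\alpha\psi_i(w_i)/\psi_i'(w_i),M_c\big)&\text{otherwise.}\end{cases}\tag{2}$$

The second branch divides by zero only at the center of a gap, where its value is $M_c$ by convention.

**Algorithm 1: `ASkewSGD`**

Fix any $\mathbf w^{(0)}\in\mathbb R^d$. For $k=0,1,\dots$:

1. Draw a gradient estimate $\mathbf g^{(k)}$ at $\mathbf w^{(k)}$.
2. Set $\mathbf v^{(k)}=\mathbf s(\mathbf g^{(k)},\mathbf w^{(k)})$ and $\mathbf w^{(k+1)}=\mathbf w^{(k)}+\gamma_k\mathbf v^{(k)}$.

The KKT set is $\mathcal Z_\varepsilon=\{\mathbf w\in C_\varepsilon:-\nabla\ell(\mathbf w)\in N_{C_\varepsilon}(\mathbf w)\}$, where $N_{C_\varepsilon}$ is the normal cone. In coordinates, a feasible $\mathbf w$ belongs to $\mathcal Z_\varepsilon$ exactly when

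- $\partial_i\ell(\mathbf w)=0$ whenever $\psi_i(w_i)>0$, and
- $\partial_i\ell(\mathbf w)$ is a nonnegative multiple of $\psi_i'(w_i)$ whenever $\psi_i(w_i)=0$.

## 4 Existing Convergence Analysis

Let $\mathbb E_k$ denote expectation conditional on the history before $\mathbf g^{(k)}$ is drawn.

**Assumption 1.** *The loss $\ell$ is differentiable and $\nabla\ell$ is $L$-Lipschitz.*

**Assumption 2.** *The stepsizes are positive numbers with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.*

**Assumption 3.** *For every $k$, $\mathbb E_k\mathbf g^{(k)}=\nabla\ell(\mathbf w^{(k)})$ and $\mathbb E_k\|\mathbf g^{(k)}-\nabla\ell(\mathbf w^{(k)})\|^2\le\sigma^2$.*

In the numbering of [1], Assumption 1 follows from A2, Assumption 2 is A5, and Assumption 3 combines A6 and A7.

**Theorem 1 (The Main Statement of Wong [1, Theorem 6]).** *Let $\ell=\frac1N\sum_{j=1}^N\ell_j$ be coercive, with each $\nabla\ell_j$ Lipschitz. Suppose that Assumptions 2 and 3 hold and that $0<\varepsilon\le\min_{i,j}|q_i^{(j+1)}-q_i^{(j)}|^2/4$. Then $\operatorname{dist}(\mathbf w^{(k)},\mathcal Z_\varepsilon)\to0$ almost surely.*

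**Remark.** The argument in [1] studies the mean field $\mathbf h(\mathbf w)=\mathbb E\,\mathbf s(\mathbf g,\mathbf w)$ but evaluates it as $\mathbf s(\nabla\ell(\mathbf w),\mathbf w)$. The two can differ. Take $d=1$, a left endpoint $a$ of a component, $\ell(w)=\frac12(w-a+1)^2$, and $g=\ell'(w)\pm2$ with equal probabilities. Then $a\in\mathcal Z_\varepsilon$, yet

$$h(a)=\mathbb E\max\{-g,0\}=\tfrac12.$$

The penalized loss used in [1] therefore increases along $h$ at $a$ and on an interval to its left. Our proof uses no result of [1].

## 5 Our Work

We prove Theorem 1 under Assumptions 1–3 alone. Subtracting a constant from $\ell$, we may suppose that $\min_{C_\varepsilon}\ell=0$. Let $G=\max_{C_\varepsilon}\|\nabla\ell\|$, and fix $\lambda>0$ so small that

$$2\lambda\alpha\le1,\qquad\lambda L^2\le\alpha,\qquad2\lambda LG\le M_c.\tag{3}$$

The parameter $\lambda$ belongs to the analysis and places no restriction on the algorithm.

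**Definition 2 (Nearest-Box Envelope).** *For $\mathbf w\in\mathbb R^d$, let $[a_i,b_i]$ be the component of $C_{\varepsilon,i}$ nearest to $w_i$, with ties resolved to the right. Put $B(\mathbf w)=\prod_i[a_i,b_i]$ and*

$$V(\mathbf w)=\min_{\mathbf y\in B(\mathbf w)}\Big\{\lambda\ell(\mathbf y)+\tfrac12\|\mathbf w-\mathbf y\|^2\Big\}.$$

*Write $\mathbf p=\mathbf p(\mathbf w)$ for the minimizer and $\mathbf z=\mathbf z(\mathbf w)=\mathbf w-\mathbf p$ for the residual.*

By (3), $\lambda L<1$, so the minimized function is strongly convex. Hence $\mathbf p$ is unique and, for a fixed box, continuous in $\mathbf w$. In particular it is measurable. Clearly $V(\mathbf w)\ge\frac12\|\mathbf z\|^2$. Optimality of $\mathbf p$ in the $i$-th coordinate gives

$$\big(\lambda\,\partial_i\ell(\mathbf p)-z_i\big)(t-p_i)\ge0\qquad\text{for all }t\in[a_i,b_i].\tag{4}$$

### 5.1 One-Step Estimates

**Idea.** We compare the step with the direction from $\mathbf w$ to $\mathbf p$. In each coordinate, either the step moves towards $\mathbf p$ whatever the noise, or it does at least as well as a plain SGD step. Which alternative holds is decided before the gradient is drawn, so the bias of the update never has to be computed.

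**Lemma 1 (The Update in One Coordinate).** *Let $\mathbf v=\mathbf s(\mathbf g,\mathbf w)$.*

*(a) If $a_i<w_i<b_i$, then $v_i=-g_i$.*

*(b) If $w_i\le a_i$, there is $u\in[\alpha(a_i-w_i),\infty]$, independent of $\mathbf g$, such that $v_i\ge\min\{u,M_c\}$. If $u\le M_c$, then also $v_i\ge-g_i$.*

*(c) If $w_i\ge b_i$, the conclusions of (b) hold with $w_i-b_i,\,-v_i,\,-g_i$ in place of $a_i-w_i,\,v_i,\,g_i$.*

*Proof.* In (a), either $\psi_i(w_i)>0$ or $\psi_i(w_i)=\psi_i'(w_i)=0$, so the first branch of (2) applies.

In (b), take $u=\infty$ if $w_i$ is the center of a gap. Otherwise $\psi_i'(w_i)>0$, and we take $u=-\alpha\psi_i(w_i)/\psi_i'(w_i)$. Since $\psi_i$ is convex on $[w_i,a_i]$,

$$0=\psi_i(a_i)\ge\psi_i(w_i)+\psi_i'(w_i)(a_i-w_i),$$

so $u\ge\alpha(a_i-w_i)$. By (2), $v_i=-g_i$ if $-g_i\ge u$, and $v_i=\min\{u,M_c\}$ otherwise. Both bounds follow. Part (c) is symmetric. □

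**Lemma 2 (Mean Progress Towards the Proximal Point).** *Let $\omega(t)=\min\{\alpha t^2,M_ct\}$. For every $\mathbf w\in\mathbb R^d$ and every random vector $\mathbf g$ with mean $\nabla\ell(\mathbf w)$,*

$$\mathbb E\langle\mathbf z,\mathbf s(\mathbf g,\mathbf w)\rangle\le-\tfrac12\,\omega(\|\mathbf z\|).$$

*Proof.* We may assume $\mathbf z\ne\mathbf 0$. Put $\mathbf v=\mathbf s(\mathbf g,\mathbf w)$ and $\mu=\min\{\alpha,M_c/\|\mathbf z\|\}$, so that $\omega(\|\mathbf z\|)=\mu\|\mathbf z\|^2$. Using only $\mathbf w$, we assign each coordinate to one of two types:

$$\begin{aligned}\text{(I)}\quad&z_iv_i\le-\mu z_i^2\ \text{ for all }\mathbf g;\\ \text{(II)}\quad&z_iv_i\le-z_ig_i\ \text{ for all }\mathbf g,\quad\text{and}\quad z_i^2\le\lambda z_i\,\partial_i\ell(\mathbf p).\end{aligned}$$

If $a_i<w_i<b_i$, then (II) holds by Lemma 1(a) and by (4) with $t=w_i$. Otherwise suppose, by symmetry, that $w_i\le a_i$. Then $z_i\le0$. Let $u$ be as in Lemma 1(b).

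- If $p_i=a_i$ or $u>M_c$, then $v_i\ge\min\{\alpha|z_i|,M_c\}\ge\mu|z_i|$. This gives (I).
- If $p_i>a_i$ and $u\le M_c$, then $v_i\ge-g_i$, and (4) with $t=a_i$ gives $\lambda\,\partial_i\ell(\mathbf p)\le z_i$. Multiplying both inequalities by $z_i$ gives (II).

Let $\mathbf x$ be $\mathbf z$ with its type (I) coordinates set to zero. By (II), $\|\mathbf x\|^2\le\lambda\langle\mathbf x,\nabla\ell(\mathbf p)\rangle$. Consequently

$$\|\mathbf x\|\le\lambda G\qquad\text{and}\qquad\langle\mathbf x,\nabla\ell(\mathbf w)\rangle\ge\frac{\|\mathbf x\|^2}{\lambda}-L\|\mathbf x\|\|\mathbf z\|.$$

Sum over the coordinates, take expectations, and use $\mu\le\alpha\le1/(2\lambda)$:

$$\begin{aligned}\mathbb E\langle\mathbf z,\mathbf v\rangle&\le-\mu\big(\|\mathbf z\|^2-\|\mathbf x\|^2\big)-\langle\mathbf x,\nabla\ell(\mathbf w)\rangle\\&\le-\omega(\|\mathbf z\|)+\Big[L\|\mathbf x\|\|\mathbf z\|-\frac{\|\mathbf x\|^2}{2\lambda}\Big].\end{aligned}$$

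The bracket is at most $\frac12\lambda L^2\|\mathbf z\|^2$, by completing the square. It is also at most $\lambda LG\|\mathbf z\|$, because $\|\mathbf x\|\le\lambda G$. By (3), it is therefore at most $\frac12\omega(\|\mathbf z\|)$. □

The function $V$ can jump when the nearest box changes. Such a change requires a long step, so the jump can be absorbed in the quadratic error term.

**Lemma 3 (Descent Inequality).** *There is a constant $K$ such that every step $\mathbf w'=\mathbf w+\gamma\,\mathbf s(\mathbf g,\mathbf w)$ with $\gamma>0$ satisfies*

$$V(\mathbf w')\le V(\mathbf w)+\langle\mathbf z,\mathbf w'-\mathbf w\rangle+K\|\mathbf w'-\mathbf w\|^2.$$

*Proof.* Expanding the square gives

$$\lambda\ell(\mathbf p)+\tfrac12\|\mathbf w'-\mathbf p\|^2=V(\mathbf w)+\langle\mathbf z,\mathbf w'-\mathbf w\rangle+\tfrac12\|\mathbf w'-\mathbf w\|^2.\tag{5}$$

If $B(\mathbf w')=B(\mathbf w)$, then $V(\mathbf w')$ is at most the left side of (5).

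Now let $B(\mathbf w')\ne B(\mathbf w)$, and put $D=\max_{C_\varepsilon}\ell$. The box $B(\mathbf w')$ contains a point of $C_\varepsilon$ nearest to $\mathbf w'$, so $V(\mathbf w')\le\lambda D+\frac12\|\mathbf w'-\mathbf p\|^2$. This exceeds (5) by at most $\lambda D$.

Fix $r>0$ such that every gap has length at least $2r$, and consider a coordinate $i$ whose nearest component changes. By Lemma 1, $w_i$ either lies in $[a_i,b_i]$ or moves in its direction. The step must therefore meet $[a_i,b_i]$ and then continue at least to the center of an adjacent gap. Hence $\|\mathbf w'-\mathbf w\|\ge r$, and $K=\frac12+\lambda D/r^2$ works. □

**Lemma 4 (The Residual Detects Stationarity).** *For every $\delta>0$ there is $\eta>0$ such that $\operatorname{dist}(\mathbf w,\mathcal Z_\varepsilon)\ge\delta$ implies $\|\mathbf z(\mathbf w)\|\ge\eta$.*

*Proof.* Otherwise there are points $\mathbf w_n$ at distance at least $\delta$ from $\mathcal Z_\varepsilon$ with $\mathbf z(\mathbf w_n)\to\mathbf 0$. Along a subsequence, $B(\mathbf w_n)$ is a fixed box $\prod_i[a_i,b_i]$ and $\mathbf p(\mathbf w_n)$ converges to a point $\mathbf p^*$ of that box. Then $\mathbf w_n\to\mathbf p^*$ too. In the limit, (4) gives $\partial_i\ell(\mathbf p^*)(t-p_i^*)\ge0$ for all $i$ and all $t\in[a_i,b_i]$. By (1), $\mathbf p^*\in\mathcal Z_\varepsilon$, a contradiction. □

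### 5.2 Almost Sure Convergence

**Theorem 2 (Convergence to the KKT Set).** *Under Assumptions 1–3, for all $\varepsilon,\alpha,M_c>0$ and every starting point,*

$$\lim_{k\to\infty}\operatorname{dist}(\mathbf w^{(k)},\mathcal Z_\varepsilon)=0\quad\text{almost surely.}$$

*In particular, Theorem 1 holds.*

*Proof.* Write $\mathbf z^{(k)}=\mathbf z(\mathbf w^{(k)})$, and let $S_k=\gamma_k\|\mathbf v^{(k)}\|$ be the length of step $k$. By (2), $|v_i^{(k)}|\le\max\{|g_i^{(k)}|,M_c\}$. Also $\|\nabla\ell(\mathbf w^{(k)})\|\le G+L\|\mathbf z^{(k)}\|$. With $A^2=dM_c^2+\sigma^2+G^2+L^2$, Assumption 3 therefore gives

$$\mathbb E_kS_k^2\le A^2\gamma_k^2\big(1+\|\mathbf z^{(k)}\|^2\big)\le A^2\gamma_k^2\big(1+2V(\mathbf w^{(k)})\big).\tag{6}$$

*Summing the descent.* Let $Y_k=1+2\,\mathbb EV(\mathbf w^{(k)})\ge1$. Lemmas 2 and 3 and the bound (6) show inductively that $Y_k$ is finite and

$$Y_{k+1}\le(1+2KA^2\gamma_k^2)\,Y_k-\gamma_k\,\mathbb E\,\omega(\|\mathbf z^{(k)}\|).\tag{7}$$

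Dropping the last term gives $\sup_kY_k\le Y_0\exp(2KA^2\sum_k\gamma_k^2)<\infty$. Summing (7), and summing the expectations in (6), we obtain

$$\mathbb E\sum_k\gamma_k\,\omega(\|\mathbf z^{(k)}\|)<\infty,\qquad\mathbb E\sum_kS_k^2<\infty.\tag{8}$$

*Bounding the excursions.* Fix $\delta>0$, take $\eta$ from Lemma 4, and let

$$F=\{k:\operatorname{dist}(\mathbf w^{(k)},\mathcal Z_\varepsilon)\ge\delta\}.$$

Since $\omega(t)\ge t\min\{\alpha\eta,M_c\}$ for $t\ge\eta$, there is a constant $c$ with $1+A\sqrt{1+t^2}\le c\,\omega(t)$ for all $t\ge\eta$. By (6) and the Cauchy-Schwarz inequality,

$$\gamma_k+\mathbb E_kS_k\le c\,\gamma_k\,\omega(\|\mathbf z^{(k)}\|)\qquad\text{on the event }\{k\in F\}.$$

This event is determined by $\mathbf w^{(k)}$, so (8) gives $\mathbb E\sum_{k\in F}(\gamma_k+S_k)<\infty$. Together with the second bound in (8), this shows that almost surely

$$\sum_{k\in F}\gamma_k<\infty,\qquad\sum_{k\in F}S_k<\infty,\qquad S_k\to0.$$

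Fix such an outcome. Since $\sum_k\gamma_k=\infty$, infinitely many indices lie outside $F$. For large $k$, let $j=j(k)$ be the last index outside $F$ with $j\le k$. Then $j(k)\to\infty$, and the triangle inequality gives

$$\operatorname{dist}(\mathbf w^{(k)},\mathcal Z_\varepsilon)\le\delta+S_j+\sum_{n\in F,\ n>j}S_n.$$

The right side tends to $\delta$. Taking $\delta=1,\frac12,\frac13,\dots$ completes the proof. □

**Significance.** The single inequality (7) accounts for stability, feasibility and stationarity. It holds from the first iteration and at every distance from $C_\varepsilon$. This is why we never have to wait for the steps to become small, for clipping to stop, or for the iterates to settle near one box.

**Corollary 1 (The Original Quartic Constraints).** *Theorem 2 remains true if $\psi_i$ in (2) is replaced by $\tilde\psi_i=\varepsilon^2-\phi_i^2$, the constraint of Leconte et al. [2] with tolerance $\varepsilon^2$.*

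*Proof.* The feasible set is unchanged. Where $\phi_i\ge\varepsilon$ we have $\tilde\psi_i'=2\phi_i\psi_i'$, so the KKT set is unchanged too. At such points, if $\psi_i'\ne0$, then

$$\frac{\tilde\psi_i}{\tilde\psi_i'}=\frac{\varepsilon+\phi_i}{2\phi_i}\cdot\frac{\psi_i}{\psi_i'},$$

and the first factor is at least $\frac12$. Thus Lemma 1 holds with $\alpha/2$ in place of $\alpha$. The rest of the proof uses the update only through Lemma 1 and the bound $|v_i|\le\max\{|g_i|,M_c\}$. □

**Why is the midpoint convention confined to gaps?** The question arises only when $\varepsilon=\Delta^2/4$, where a midpoint is feasible. Its velocity constraint is then vacuous, and both Algorithm 2 of [1] and the update displayed in [1, Section 5.2] return $-g_i$, as (2) does. Imposing the value $M_c$ there as well would make Theorem 1 false.

To see this, take $\mathcal Q=\{\pm1\}$, $\varepsilon=M_c=1$, $\ell(w)=\frac12(w+1)^2$, exact gradients and $w^{(0)}=0$. With $\gamma_{2j}=1/(j+1)$ and $\gamma_{2j+1}=1/(j+2)$, the altered rule gives $w^{(2j)}=0$ and $w^{(2j+1)}=1/(j+1)$. The iterates tend to $0$, whereas $\mathcal Z_\varepsilon=\{-1\}$.

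## 6 Conclusion

On average, an `ASkewSGD` step moves towards the proximal point of the loss on the nearest feasible box. Summing this progress shows that the iterates spend a finite total stepsize, and travel a finite total distance, outside each neighborhood of the KKT set. This proves Wong's theorem in full, for every tolerance and without coercivity.
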